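\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[A Cauchy--Hadamard formula for layer stripping]{A Cauchy--Hadamard formula for SU(2) layer stripping of functions with a polar singular set}
\author{Claude}
\date{Autonomous unpublished manuscript}

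\begin{abstract}
The layer stripping algorithm inverts the nonlinear Fourier transform on $\mathrm{SU}(2)$, but it can be run on any function $f$ holomorphic near the origin, producing an infinite sequence $(\gamma_k)$. We determine the average size of this sequence when $f$ continues meromorphically along all paths in the unit disk that avoid a closed polar set, as every algebraic function does. The geometric mean of $1+|\gamma_k|^2$ converges to $1/R$, where $R$ is the largest inner radius at the origin of a subdomain of the disk on which $f$ is single-valued and meromorphic. For the same class, the partial products recover $f$ locally uniformly in the extremal domain. At points of the unit circle near which this domain fills the disk and $f$ is meromorphic, the Fej\'er means of the nonlinear Fourier series, formed from Bloch vectors, converge to the Bloch vector of $f$ multiplied by the density of harmonic measure. We also show that the limit of the geometric means need not exist when $f$ has a natural boundary inside the disk.
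\end{abstract}

\maketitle

\section{Introduction}

The Cauchy--Hadamard formula is among the first facts one learns about power series: the growth of the coefficients is dictated by the distance to the nearest singularity. The nonlinear Fourier transform (NLFT) on $\mathrm{SU}(2)$ gives a second way of attaching coefficients to a function, in which sums give way to ordered matrix products. It was studied by Tsai \cite{Tsa05} and has received renewed attention because it underlies quantum signal processing \cite{AMT24}. Its coefficients are extracted by the \emph{layer stripping} recursion
\begin{equation}\label{eq:strip}
\gamma_k=\frac{b_k(0)}{a_k^*(0)},\qquad
a_{k+1}^*=\frac{a_k^*+\overline{\gamma_k}\,b_k}{\sqrt{1+|\gamma_k|^2}},\qquad
b_{k+1}=\frac{b_k-\gamma_k a_k^*}{z\sqrt{1+|\gamma_k|^2}} .
\end{equation}

When $(a_0,b_0)$ is the NLFT of a finite sequence, the recursion returns that sequence. To design their inverse nonlinear fast Fourier transform, Ni, Sarkar, Ying and Lin \cite[Section~4]{NSYL25} had to run it on data outside the range of the NLFT. They observed that \eqref{eq:strip} makes sense for any $a_0^*,b_0$ holomorphic at the origin with $a_0^*(0)>0$, that its output depends only on the germ $f=b_0/a_0^*$, and that it need not terminate. They call the output $\bga=(\gamma_0,\gamma_1,\dots)$ the \emph{layer stripping sequence}.

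By Tsai's half-line theory, $\bga$ is square summable precisely when $f$ is a quotient of two bounded holomorphic functions on the unit disk. This leaves out very simple germs. The generating function $(1-\sqrt{1-4z})/(2z)$ of the Catalan numbers has a branch point at $1/4$. Its Taylor coefficients grow roughly like $4^k$, while its layer stripping sequence begins
\[
1,\quad \tfrac12,\quad \tfrac35,\quad \tfrac{14}{17},\quad \tfrac{88}{97},\quad\dots
\]
This suggests the following question.

\begin{problem}[Nonlinear Cauchy--Hadamard problem]
Given a germ $f$ holomorphic at the origin, how large is its layer stripping sequence, and which singularities of $f$ does the sequence detect?
\end{problem}

We answer it for the class $\cP$ of germs that continue meromorphically along all paths in the unit disk avoiding a closed polar set, for instance a closed countable set. For $f\in\cP$ we prove
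\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \prod_{k=0}^{n-1}\bigl(1+|\gamma_k|^2\bigr)^{1/n}=\frac1{R(f)} .
\end{equation}
Here $R(f)$ is the largest inner radius at the origin of a subdomain of the disk on which $f$ is single-valued and meromorphic. For the Catalan numbers the limit is $25/16$. The formula describes $\bga$ on average, and we do not claim that the individual $|\gamma_k|$ converge.

\subsection{Contribution}

Our results are the following.
\begin{enumerate}[(i)]
\item (Cauchy--Hadamard formula). Formula \eqref{eq:main} holds for every $f\in\cP$ (Theorem~\ref{thm:main}). The limit is $1$ exactly when $f$ is single-valued off a closed polar set, whatever its poles, essential singularities and growth. If the only singularity apart from poles is one branch point at distance $r$, the limit is $(1+r)^2/(4r)$ (Corollary~\ref{cor:koebe}).

\item (Analytic continuation and solitons). For $f\in\cP$, the partial products recover $f$ at a geometric rate, uniformly on compact subsets of the extremal domain (Theorem~\ref{thm:main}). The solitons of the truncated sequences are distributed according to half of the harmonic measure of that domain (Theorem~\ref{thm:zeros}).

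\item (Fej\'er means). Let $f\in\cP$, and let $\zeta$ be a point of the unit circle near which the extremal domain fills the disk and $f$ is meromorphic. We compute the limit of the Fej\'er means of the nonlinear Fourier series at $\zeta$ (Theorem~\ref{thm:fejer}). If $R(f)=1$, the series converges to $f(\zeta)$ along a set of indices of density one. If $R(f)<1$, it diverges, but its means still determine $f(\zeta)$.

\item (General germs and rounding errors). For every germ, the upper limit in \eqref{eq:main} is at most $R(f)^{-2}$, and the lower limit exceeds $1$ if $f$ is multivalued in the disk. The first bound is sharp, and the limit need not exist (Theorem~\ref{thm:general}). If the Taylor coefficients satisfy $|c_k|^{1/k}\to1/r>1$, then independent, uniformly distributed relative errors of any fixed size almost surely make the limit equal to $1/r$ (Theorem~\ref{thm:noise}).
\end{enumerate}

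Table~\ref{tab} compares the linear and nonlinear expansions.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Taylor series & Layer stripping\\
\hline
Growth \rule{0pt}{3ex}& $\limsup |c_n|^{1/n}=1/r$ & $\lim\prod_{k<n}(1+|\gamma_k|^2)^{1/n}=1/R(f)$\\
Determined by & nearest singularity & branching\\
Recovers $f$ on & disk of radius $r$ & extremal domain\\
Fej\'er means at $\zeta$ & diverge & converge and determine $f(\zeta)$\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{The two expansions of a germ $f\in\cP$ with radius of convergence $r<1$. The point $\zeta$ is as in (iii).}
\label{tab}
\end{table}

\subsection{Related works}

The analytic theory of the $\mathrm{SU}(2)$ NLFT in \cite{Tsa05,AMT24} concerns square summable sequences. So do the pointwise results of Alexis, Mnatsakanyan and Thiele \cite{AMT25}, whose reproducing kernels are a different nonlinear version of Fej\'er means. The stability theorems of \cite{NSYL25,NY26} concern polynomial data with $a^*$ outer.

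The closest earlier work is in Pad\'e approximation. Stahl \cite{Sta97} proved that diagonal Pad\'e approximants of a function with a polar singular set converge in capacity outside a cut of minimal capacity. See \cite{Sta12,Kom26} for the existence of this cut. The partial sums generated by layer stripping are two-point Pad\'e approximants, to $f$ at $0$ and to $-1/f^*$ at $\infty$. Buslaev \cite{Bus13} extended Stahl's theorem to two-point approximants of multivalued germs with finitely many singularities on the whole Riemann sphere. He also bounded the associated determinants from above \cite{Bus15}, in the manner of P\'olya's inequality. Yattselev \cite{Yat21} obtained strong asymptotics for the simplest contours, under regularity assumptions on the jump of the function.

For germs covered by those works, we do not claim the rate of approximation or the limiting zero distribution as new. Convergence in capacity, however, says nothing at a prescribed point, and \eqref{eq:main} is a statement at the point $z=0$. To our knowledge, the full limit \eqref{eq:main} and the asymptotics without an exceptional set are new even for general algebraic germs, as is the limit of the Fej\'er means. We also allow polar singular sets and assume nothing about $f$ outside the disk.

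In self-adjoint spectral theory, \eqref{eq:main} is reminiscent of the capacity formula for regular measures \cite{ST92}, and Theorem~\ref{thm:fejer} of the asymptotics of Christoffel functions \cite{Tot00}. There the spectrum is given, whereas here the algorithm selects it. For the focusing nonlinear Schr\"odinger equation, Bertola and Tovbis \cite{BT24} identified the average intensity of a finite-gap solution with a Dirichlet energy of its spectrum, and minimized that energy over cuts joining given points. Formula \eqref{eq:main} says that layer stripping attains the minimum in a discrete counterpart of their problem.

Our proof follows the approach of Eremenko and Sodin \cite{ES92} to Nevanlinna theory, in which one passes to subharmonic limits and the second main theorem becomes a statement about lower envelopes. We use that statement in the form proved by Eremenko, Fuglede and Sodin \cite{EFS92}. Suetin \cite{Sue22} earlier gave a proof of Stahl's theorem by the maximum principle for a class of algebraic functions. The comparison of Dirichlet integrals and the interior variations used below are standard for extremal domains (cf.\ \cite{Sta12,BT24}). We do not use the theorems of Stahl or Buslaev, and we obtain the extremal domain from the layer stripping sequence itself.

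\subsection{Outline}

\begin{enumerate}[(i)]
\item Section~\ref{sec:prelim} collects the algebra of layer stripping, the definitions of $\cP$ and $R(f)$, and the potential theory that we need.
\item Section~\ref{sec:main} states and proves the Cauchy--Hadamard formula.
\item Section~\ref{sec:conseq} treats solitons and Fej\'er means, using a helper lemma proved in Appendix~\ref{app}.
\item Section~\ref{sec:general} treats general germs and rounding errors.
\end{enumerate}

\subsection{Notation}

We write $\DD$ for the open unit disk, $\TT$ for its boundary, and $a^*(z):=\overline{a(1/\overline z)}$ for a function $a$. On matrices and vectors, the star is the adjoint. Vectors are boldface, and $\norm{\cdot}$ is the Euclidean norm or the induced operator norm. A set is \emph{polar} if it has logarithmic capacity zero. The abbreviation a.e.\ refers to area. Throughout, $f=\sum_{k\ge0}c_kz^k$ is holomorphic near $0$, the recursion \eqref{eq:strip} starts from $(a_0^*,b_0)=(1,f)$, and
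\[
S_n:=\sum_{k=0}^{n-1}\log\bigl(1+|\gamma_k|^2\bigr).
\]

\section{Layer stripping of a germ and its structure}\label{sec:prelim}

\subsection{Partial products}

As in \cite[Section~4.2]{NSYL25}, let $(\eta_n^*,\xi_n)$ be the NLFT of $[\gamma_0,\dots,\gamma_{n-1}]$. Equivalently,
\begin{equation}\label{eq:U}
U_n(z):=\prod_{k=0}^{n-1}\left[\frac1{\sqrt{1+|\gamma_k|^2}}
\begin{pmatrix}1&\gamma_k\\-\overline{\gamma_k}&1\end{pmatrix}
\begin{pmatrix}z&0\\0&1\end{pmatrix}\right]
=\begin{pmatrix}z^n\eta_n^*&\xi_n\\-z^n\xi_n^*&\eta_n\end{pmatrix},
\end{equation}
with $k$ increasing from left to right. To first order in $\bga$, the quotient $F_n:=\xi_n/\eta_n$ equals $\sum_{k<n}\gamma_kz^k$. We call $F_n$ the $n$th \emph{partial sum} of the nonlinear Fourier series of $f$. For a germ $u$, let $T_n(u)$ be the lower triangular Toeplitz matrix whose first column consists of the first $n$ Taylor coefficients of $u$.

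\begin{lemma}[Basic identities]\label{lem:basic}
The following hold for every germ $f$.
\begin{enumerate}[(a)]
\item $U_n$ is unitary on $\TT$ and $\det U_n=z^n$. For $0<|z|\le1$, we have $|z|^{n/2}\le\norm{U_n}\le1$ and $\norm{U_n^{-1}}=|z|^{-n}\norm{U_n}$.
\item The vector $U_n^{-1}(f,1)^T=(b_n,a_n^*)^T$ is holomorphic at $0$, where its squared norm is $e^{S_{n+1}}$. Moreover, $\eta_n(0)=e^{-S_n/2}$.
\item $S_n$ and $\gamma_n-e^{-S_n}c_n$ depend only on $c_0,\dots,c_{n-1}$.
\item $\log\det\bigl(I+T_n(f)T_n(f)^*\bigr)=S_1+\dots+S_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each factor in \eqref{eq:U} is a contraction with determinant $z$, and is unitary on $\TT$. The product of the two singular values of $U_n$ is $|z|^n$.

(b) The recursion \eqref{eq:strip} multiplies $(b_k,a_k^*)^T$ by the inverse of the $k$th factor. It gives $a_n^*(0)=e^{S_n/2}$ and $b_n(0)=\gamma_na_n^*(0)$. Setting $z=0$ in \eqref{eq:U} gives $\eta_n(0)$.

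(c) By (b), $z^nb_n=\eta_nf-\xi_n$. Compare the coefficients of $z^n$ and use induction.

(d) This is the elimination of \cite[Section~5.3]{NSYL25}. Put $K_{k,m}:=T_m(a_k^*)T_m(a_k^*)^*+T_m(b_k)T_m(b_k)^*$. This matrix is unchanged when $(a_k^*,b_k)$ is replaced by $(a_{k+1}^*,zb_{k+1})$, its image under a constant unitary matrix. Hence $K_{k,m}=\bu\bu^*+(0\oplus K_{k+1,m-1})$, where $\bu$ is the first column of $T_m(a_{k+1}^*)$. Taking a Schur complement gives $\det K_{k,m}=e^{S_{k+1}}\det K_{k+1,m-1}$.
\end{proof}

\subsection{Continuation and inner radius}

Let $\Omega\subseteq\DD$ be a domain containing $0$. Let $g_\Omega$ be its Green function with pole at $0$, extended by zero outside $\Omega$, and let $\omega_\Omega$ be its harmonic measure at $0$. The \emph{inner radius} $\rho(\Omega)$ is defined by $g_\Omega(z)=\log(\rho(\Omega)/|z|)+o(1)$ as $z\to0$. For simply connected $\Omega$ it is the conformal radius. We recall that
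\begin{equation}\label{eq:green}
g_\Omega(z)+\log|z|=\int\log|z-t|\,d\omega_\Omega(t)\quad(z\in\Omega),\qquad
\log\rho(\Omega)=\int\log|t|\,d\omega_\Omega(t).
\end{equation}
Call $\Omega$ \emph{admissible} if $f$ extends to a single-valued meromorphic function on $\Omega$, and set
\[
R(f):=\sup\{\rho(\Omega):\Omega\text{ admissible}\}\in(0,1].
\]

We write $f\in\cP$ if there is a relatively closed polar set $E\subset\DD$ such that $f$, starting from the points of $\DD\setminus E$ near $0$, continues meromorphically along every path in $\DD\setminus E$. We always take $0\in E$. In particular, other branches of $f$ may be singular at the origin. The class $\cP$ contains all algebraic germs, all germs solving a linear differential equation with coefficients meromorphic in $\DD$, and all germs meromorphic in $\DD$.

For an arbitrary germ $f$, let $\cR$ be the Riemann surface of all germs obtained from $f$ by meromorphic continuation within $\DD$. Let $\pi:\cR\to\DD$ be the projection, let $o\in\cR$ be the initial germ, and put $\cR^\times:=\cR\setminus\pi^{-1}(0)$. Functions of $z=\pi(p)$ are also regarded as functions on $\cR$. An admissible domain $\Omega$ is the one-to-one image under $\pi$ of a domain $\widetilde\Omega\subseteq\cR$ containing $o$.

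Since $\cR$ is noncompact, the Weierstrass theorem \cite[Section~26]{For81} provides a holomorphic map
\[
\bx=(x_1,x_2)^T:\cR\to\CC^2\setminus\{0\}\quad\text{with}\quad x_1/x_2=f .
\]
We fix one such map. A closed polar set does not disconnect a surface. Hence, for $f\in\cP$, every point of $\cR\setminus\pi^{-1}(E)$ is reached by continuation in $\DD\setminus E$. By the monodromy theorem, every disk in $\DD\setminus E$ is then evenly covered by $\pi$, with at most countably many sheets.

\subsection{Background on subharmonic functions}

We use the following standard facts; see \cite[Theorem~4.1.9]{Hor90} and \cite[Chapters~2--4]{Ran95}.
\begin{enumerate}[(F1)]
\item A sequence of subharmonic functions $u_n$ on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$. Along such a subsequence, $\limsup_n\sup_Q(u_n-h)\le\sup_Q(u-h)$ for every compact $Q$ and continuous $h$.
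\item An inequality between two subharmonic functions that holds a.e.\ holds everywhere.
\item Let $u$ be subharmonic and bounded above on a bounded domain. If $\limsup u\le0$ at every boundary point outside a polar set, then $u\le0$.
\end{enumerate}
We also use that locally bounded subharmonic functions lie in $W^{1,2}_{\rm loc}$. The one deeper input is the following.

\begin{lemma}[Eremenko--Fuglede--Sodin \cite{EFS92}]\label{lem:EFS}
Let $u_1,\dots,u_q$ be locally bounded subharmonic functions on a plane domain. If $\min(u_i,u_j)$ is subharmonic for all $i,j$, then $\min(u_1,\dots,u_q)$ is subharmonic.
\end{lemma}

The theorem of \cite{EFS92} requires no continuity. It bounds the Riesz charge of the lower envelope from below by the infimum of the charges of the pairwise lower envelopes, and these are nonnegative here. Thus $\min_ju_j$ agrees a.e.\ with a subharmonic function. The agreement holds everywhere by (F2), because $\min_ju_j=\sum_ju_j-\max_j\sum_{i\ne j}u_i$.

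\section{The nonlinear Cauchy--Hadamard formula}\label{sec:main}

\subsection{Statement and illustration}

The chordal distance between the points $u=u_1/u_2$ and $v=v_1/v_2$ of the Riemann sphere is $\chi(u,v):=|\det(\bu,\bv)|/(\norm{\bu}\norm{\bv})$. Let $\widetilde F_n(z)$ be the ratio of the first entry to the second in the longer column of $U_n(z)$, with ties broken arbitrarily. Thus $\widetilde F_n(z)$ is either $F_n(z)$ or $-1/F_n^*(z)$, and it is computed from $c_0,\dots,c_{n-1}$.

\begin{theorem}\label{thm:main}
Let $f\in\cP$. There is an admissible domain $D$ with $\rho(D)=R(f)$ that contains every admissible domain of the same inner radius. Put $g:=g_D$ and $h:=g+\log|z|$, so that $h$ is harmonic in $D$.
\begin{enumerate}[(a)]
\item $S_n/n\to\log(1/R(f))$. The limit is zero if and only if $f$ extends to a single-valued meromorphic function on the complement of a relatively closed polar subset of $\DD$.
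\item Uniformly on compact subsets of $D$, with $\bx$ evaluated on $\widetilde D$,
\[
\frac2n\log\norm{U_n}\to h,\qquad \frac2n\log\norm{U_n^{-1}\bx}\to-h .
\]
\item $\chi(\widetilde F_n(z),f(z))\le e^{-ng(z)+o(n)}$, uniformly on compact subsets of $D$.
\end{enumerate}
\end{theorem}

We call $D$ the \emph{extremal domain}. By Lemma~\ref{lem:basic}(d), part (a) also determines the growth of the determinant of the displacement-structured matrix of \cite{NSYL25}: for $f\in\cP$,
\[
\det\bigl(I+T_n(f)T_n(f)^*\bigr)^{2/n^2}\to1/R(f).
\]
Before the proof, we work out the simplest multivalued case. It covers $\log(1-z/\alpha)$, every power $(1-z/\alpha)^s$ with $s\notin\mathbb Z$, and the Catalan generating function.

\begin{cor}[One branch point]\label{cor:koebe}
Let $0<|\alpha|=r<1$. Suppose that $f$ continues meromorphically along every path in $\DD\setminus\{\alpha\}$ and is not single-valued there. Then $D=\DD\setminus[\alpha,\alpha/r)$ and
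\[
\lim_{n\to\infty}\ \prod_{k=0}^{n-1}(1+|\gamma_k|^2)^{1/n}=\frac{(1+r)^2}{4r}.
\]
\end{cor}

\begin{proof}
After a rotation, $\alpha=r$. An admissible domain $\Omega$ contains no Jordan curve surrounding $r$, since such a curve generates the fundamental group of $\DD\setminus\{r\}$. In particular, $r\notin\Omega$. Take a smoothly bounded domain $\Omega'\Subset\Omega$ containing $0$. Filling in its holes gives a simply connected subdomain of $\DD\setminus\{r\}$. The image of this subdomain under the univalent map $z/(1+z)^2$ omits $r/(1+r)^2$. Koebe's one-quarter theorem gives $\rho(\Omega')\le4r/(1+r)^2$, and the same bound follows for $\Omega$ by exhaustion. The slit disk is admissible and attains this bound, and every strictly larger domain has a larger inner radius.
\end{proof}

\subsection{Proof of the formula}

We study the subharmonic functions
\begin{equation}\label{eq:Lw}
L_n:=\frac2n\log\norm{U_n}-\log|z|\quad\text{on }\DD\setminus\{0\},\qquad
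w_n:=\frac2n\log\norm{U_n^{-1}\bx}+\log|z|\quad\text{on }\cR^\times .
\end{equation}
The inequality $\norm{\bx}\le\norm{U_n}\norm{U_n^{-1}\bx}$ gives $L_n+w_n\ge-o(1)$ on every sheet. The main step, Lemma~\ref{lem:key}, shows that in the limit there is equality on some sheet over each point. Lemma~\ref{lem:extremal} then identifies the domain formed by these sheets.

\begin{lemma}[Limit functions]\label{lem:limits}
Let $f$ be any germ. Every increasing sequence of integers has a subsequence along which $L_n\to L$ and $w_n\to w$ in $L^1_{\rm loc}$, where $L$ and $w$ are subharmonic. Every such pair $(L,w)$ satisfies:
\begin{enumerate}[(a)]
\item $|w|\le L\le\log(1/|z|)$;
\item $\max(w(p),w(q))=L(z)$ whenever $p\ne q$ lie over the same point $z\ne0$;
\item $w\le\log|z|+C$ near $o$, for some constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a), the singular values of $|z|^{n/2}U_n^{-1}$ are $e^{\pm nL_n/2}$, and
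\begin{equation}\label{eq:apriori}
\Bigl|w_n-\frac2n\log\norm{\bx}\Bigr|\le L_n,\qquad 0\le L_n\le\log\frac1{|z|}.
\end{equation}
Both sequences are therefore locally uniformly bounded, and (F1) supplies the subsequence. Passing to a further subsequence, we may assume convergence a.e. Part (a) follows from \eqref{eq:apriori} by applying (F2) to each of $w\le L$, $0\le w+L$ and $L\le\log(1/|z|)$.

For (b), let $p(z)$ and $q(z)$ be the local sections of $\pi$ through $p$ and $q$ over a small disk. They carry different branches of $f$. Hence $\bx(p(z))$ and $\bx(q(z))$ form a basis of $\CC^2$ for $z$ outside a discrete set. For such $z$,
\[
\norm{U_n^{-1}}\le C(z)\max\bigl(\norm{U_n^{-1}\bx(p(z))},\norm{U_n^{-1}\bx(q(z))}\bigr),
\]
with $C(z)$ independent of $n$. Together with (a), this proves (b) a.e., and hence everywhere by (F2).

By Lemma~\ref{lem:basic}(b), the function $w_n-\log|z|$ is subharmonic in a fixed disk about $o$, including its center. It is bounded above on the boundary circle uniformly in $n$, so the maximum principle gives (c).
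\end{proof}

\begin{lemma}[Selection of a sheet]\label{lem:key}
Let $f\in\cP$, and let $(L,w)$ be as in Lemma~\ref{lem:limits}. Then $|w|=L$ on $\cR^\times$. The set $\widetilde D:=\{w<0\}\cup\{o\}$ projects one-to-one onto an admissible domain $D$. We have $L=g_D$ on $D\setminus\{0\}$ and $L=0$ on $\DD\setminus(D\cup E)$.
\end{lemma}

\begin{proof}
Define
\[
\psi(z):=L(z)+\inf_{p\in\pi^{-1}(z)}w(p)\ \ge0,\qquad z\in\DD\setminus E .
\]
Over a disk in $\DD\setminus E$, let $w^{(1)},w^{(2)},\dots$ be the restrictions of $w$ to the sheets, and put $u_j:=L+w^{(j)}$. By Lemma~\ref{lem:limits}(b), for $i\ne j$,
\[
\min(u_i,u_j)=\max(w^{(i)},w^{(j)})+\min(w^{(i)},w^{(j)})=w^{(i)}+w^{(j)},
\]
which is subharmonic. By Lemma~\ref{lem:EFS}, every finite minimum $\min(u_1,\dots,u_q)$ is subharmonic. So is the decreasing limit $\psi$.

Lemma~\ref{lem:limits}(a) gives $\psi\le2\log(1/|z|)$, and parts (a) and (c) give $\psi\le C$ near $0$. Thus $\psi$ is bounded on $\DD\setminus E$ and tends to zero at $\TT$. Since $E$ is polar, (F3) yields
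\[
\psi\equiv0 .
\]
By Lemma~\ref{lem:limits}(b), at most one point of a fiber has $w<L$. Hence each fiber over $\DD\setminus E$ contains a point with $w=-L$, and $w=L$ at all its other points. In particular, $L+w=2\max(w,0)$ a.e. Both sides are subharmonic, so $|w|=L$ everywhere on $\cR^\times$.

The set $\widetilde D$ is open, by upper semicontinuity and Lemma~\ref{lem:limits}(c). The map $\pi$ is injective on it by Lemma~\ref{lem:limits}(b). On $D\setminus\{0\}$ the positive function $L=-w$ is both subharmonic and superharmonic, hence harmonic. Near $0$ we have $-C\le L+\log|z|\le0$.

If $z\notin E$ and $L(z)>0$, then $w=-L<0$ at some point over $z$, so $z\in D$. Therefore $L=0$ on $\DD\setminus(D\cup E)$. By upper semicontinuity and the bounds $0\le L\le\log(1/|z|)$, the function $L$ tends to zero at every point of $\partial D\setminus E$. On a component of $D$ not containing $0$, the function $L$ would be bounded and (F3) would force $L\le0$. Thus $D$ is connected, and hence admissible. Finally, $L-g_D$ is bounded and harmonic in $D$, with boundary values zero outside a polar set. It vanishes by (F3).
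\end{proof}

\begin{lemma}[Extremality]\label{lem:extremal}
In the setting of Lemma~\ref{lem:key}, every admissible $\Omega$ satisfies $\rho(\Omega)\le\rho(D)$. If equality holds, then $\Omega\subseteq D$.
\end{lemma}

\begin{proof}
Let $v$ be the restriction of $w$ to $\widetilde\Omega$, regarded as a function on $\Omega\setminus\{0\}$. It is subharmonic and locally bounded, it equals $-g_D$ near $0$, and $|v|=g_D$ a.e. Consequently $|\nabla v|=|\nabla g_D|$ a.e.\ in $\Omega\cap D$, and $\nabla v=0$ a.e.\ in $\Omega\setminus D$.

Take a smoothly bounded domain $\Omega'\Subset\Omega$ containing $0$, with Green function $G$ and inner radius $\rho'$. For small $\epsilon$, put
\[
\langle u,u'\rangle:=\frac1{2\pi}\int_{\Omega'\cap\{|z|>\epsilon\}}\nabla u\cdot\nabla u'\,dA .
\]
The Dirichlet integral of a Green function over the set where it is below $\tau$ equals $2\pi\tau$. Hence, as $\epsilon\to0$,
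\[
\langle G,G\rangle=\log\frac{\rho'}{\epsilon}+o(1),\qquad
\langle v,v\rangle\le\log\frac{\rho(D)}{\epsilon}+o(1).
\]
Next, $G\ge0$ vanishes on $\partial\Omega'$, the measure $\Delta v$ is nonnegative, and $\partial_rv=1/\epsilon+O(1)$ on $|z|=\epsilon$. Green's formula gives
\[
\langle G,v\rangle\le-\frac1{2\pi}\int_{|z|=\epsilon}G\,\partial_rv\,ds=-\log\frac{\rho'}{\epsilon}+o(1).
\]
These three estimates combine to give $\langle G+v,G+v\rangle\le\log(\rho(D)/\rho')+o(1)$. Let $\epsilon\to0$, and then let $\Omega'$ increase to $\Omega$. By Fatou's lemma,
\[
\frac1{2\pi}\int_\Omega|\nabla(g_\Omega+v)|^2\,dA\le\log\frac{\rho(D)}{\rho(\Omega)} .
\]
This proves the inequality. In the case of equality, $g_\Omega+v$ is a.e.\ constant, and its limit at $0$ shows that the constant is zero. By (F2), $v=-g_\Omega<0$ throughout $\Omega\setminus\{0\}$, so $\widetilde\Omega\subseteq\widetilde D$.
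\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:extremal} shows that $D$ is the largest admissible domain of inner radius $R(f)$. In particular, $D$ does not depend on the subsequence. Therefore, along the full sequence, $L_n\to g$ and $w_n\to-g$ in $L^1_{\rm loc}(D\setminus\{0\})$, where $w_n$ is evaluated on $\widetilde D$.

Consider the functions
\[
\frac2n\log\norm{U_n}-h\qquad\text{and}\qquad\frac2n\log\norm{U_n^{-1}\bx}+h .
\]
They are subharmonic in all of $D$. By (F1), each is at most $o(1)$ uniformly on compact subsets of $D\setminus\{0\}$. By the maximum principle, the same holds on compact subsets of $D$. Their sum is at least $\frac2n\log\norm{\bx}$, which tends to zero locally uniformly. Hence both tend to zero locally uniformly, proving (b).

Evaluating the second limit in (b) at $z=0$ and using Lemma~\ref{lem:basic}(b), we obtain $S_{n+1}/n\to-h(0)=\log(1/R(f))$. Removing a closed polar set does not change the Green function of $\DD$, so $R(f)=1$ in the single-valued case. Conversely, suppose $R(f)=1$. The nonpositive harmonic function $h$ then vanishes at $0$, so $g=\log(1/|z|)$ in $D$. Since $g$ tends to zero on $\partial D\setminus E$, we have $\partial D\cap\DD\subseteq E$. The set $\DD\setminus E$ is connected, so it lies in $D$. This proves (a).

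For (c), let $U_n\mathbf e$ be the longer column, where $\mathbf e$ is a coordinate vector. Its norm is at least $\norm{U_n}/\sqrt2$, and $\det(U_n\mathbf e,\bx)=z^n\det(\mathbf e,U_n^{-1}\bx)$. By (b),
\[
\chi(\widetilde F_n,f)\le\sqrt2\,\frac{|z|^n\norm{U_n^{-1}\bx}}{\norm{U_n}\norm{\bx}}=|z|^ne^{-nh+o(n)}=e^{-ng+o(n)}.\qedhere
\]
\end{proof}

\section{Solitons and Fej\'er means}\label{sec:conseq}

In this section $D$, $g$ and $h$ are as in Theorem~\ref{thm:main}.

\subsection{Failure of outerness}

The stability theory of \cite{NSYL25} applies to the finite sequence $[\gamma_0,\dots,\gamma_{n-1}]$ when $\eta_n$ has no zeros in the closed disk. The zeros of $\eta_n$ in $\DD$ are the \emph{solitons} of that sequence. Branching of $f$ creates a number of solitons proportional to $n$, and they accumulate on $\partial D$.

\begin{theorem}\label{thm:zeros}
Let $f\in\cP$. For every continuous function $\varphi$ with compact support in $\DD$,
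\[
\frac1n\sum_{\eta_n(z)=0}\varphi(z)\to\frac12\int\varphi\,d\omega_D ,
\]
where zeros are counted with multiplicity. Moreover, $\omega_D(\DD)>0$ if and only if $R(f)<1$.
\end{theorem}

\begin{proof}
The subharmonic functions $\frac2n\log|\eta_n|$ are bounded above by $\frac2n\log\norm{U_n}\le0$. Their values at the origin are $-S_n/n\to h(0)$. By (F1), every subsequence has a further subsequence with a subharmonic limit $u$ in $L^1_{\rm loc}(\DD)$, and $u(0)\ge h(0)$. By Theorem~\ref{thm:main}(b), $u\le h$ in $D$. The maximum principle gives $u=h$ in $D$.

By Lemma~\ref{lem:area}, the set $\DD\setminus D$ has area zero. In view of \eqref{eq:green}, the full sequence $\frac2n\log|\eta_n|$ therefore converges in $L^1_{\rm loc}(\DD)$ to $\int\log|z-t|\,d\omega_D(t)$. Taking Laplacians proves the first assertion. The second follows from the formula for $\log\rho(D)$ in \eqref{eq:green}.
\end{proof}

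\subsection{The series on the unit circle}

The partial sums $F_k$ take values in the Riemann sphere, which we place in $\mathbb R^3$ before averaging. Let $\bsi$ be the triple of Pauli matrices. The \emph{Bloch vector} $\bs(v)$ of $v=v_1/v_2$ is the unit vector defined by
\[
\frac{\bv\bv^*}{\norm{\bv}^2}=\frac12\bigl(I+\bs(v)\cdot\bsi\bigr).
\]
It satisfies $\chi(u,v)^2=\frac12(1-\bs(u)\cdot\bs(v))$. The \emph{Fej\'er means} at $\zeta\in\TT$ are
\[
\bmm_n:=\frac1n\sum_{k=1}^n\bs(F_k(\zeta)).
\]

\begin{theorem}\label{thm:fejer}
Let $f\in\cP$ and $\zeta\in\TT$. Suppose that there is a disk $B$ centered at $\zeta$ such that $B\cap\DD\subseteq D$ and the branch of $f$ on $D$ extends meromorphically from $B\cap\DD$ to $B$. Let
\[
\kappa:=\lim_{t\downarrow0}\frac{g(e^{-t}\zeta)}{t}
\]
be the density of $\omega_D$ at $\zeta$ with respect to normalized arc length. Then
\[
\bmm_n\to\kappa\,\bs(f(\zeta)),\qquad
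\frac1n\sum_{k=1}^n\chi(F_k(\zeta),f(\zeta))^2\to\frac{1-\kappa}2 .
\]
Here $0<\kappa\le1$, and $\kappa=1$ if and only if $R(f)=1$.
\end{theorem}

\begin{proof}
The function $g$ extends harmonically across $B\cap\TT$ by reflection. The assertions about $\kappa$ follow from Hopf's boundary lemma, applied to $g$ and to $-h$. Indeed, $-h$ is positive in $D$ when $R(f)<1$, and vanishes identically otherwise.

Shrink $B$ so that the hypotheses hold on a larger disk and $0\notin\overline B$. Put $V:=B\cap\DD$. In \eqref{eq:Lw}, replace $\bx$ by a holomorphic nonvanishing vector representing $f$ near $\overline B$. This does not affect the locally uniform limit of $w_n$. Choose $C>0$ such that $C|z|^2-\log\norm{\bx}^2$ is subharmonic near $\overline B$, and set
\[
\widehat w_n:=w_n-\frac1n\log\norm{\bx}^2+\frac Cn(|z|^2-1).
\]
The functions $L_n-g$ and $\widehat w_n+g$ are subharmonic in $V$, continuous on $\overline V$, and zero on $\overline V\cap\TT$. They are at most $2\log(1/|z|)$ by \eqref{eq:apriori}. They tend to zero uniformly on compact subsets of $\overline V\cap\DD$ by Theorem~\ref{thm:main}(b). Hence both are bounded above on $\overline V$ by numbers $\epsilon_n\to0$.

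Let $H$ be the harmonic measure of $\partial B\cap\DD$ in $V$. By the maximum principle, both functions are at most $\epsilon_nH$. Since $H(e^{-t}\zeta)\le C't$ for small $t>0$, we get
\begin{equation}\label{eq:barrier}
(L_n-g)(e^{-t}\zeta)\le C'\epsilon_nt,\qquad(\widehat w_n+g)(e^{-t}\zeta)\le C'\epsilon_nt .
\end{equation}

We now compute the derivatives at $t=0$. Differentiating \eqref{eq:U} gives
\[
zU_n'U_n^{-1}=\sum_{k=1}^nU_k\begin{pmatrix}1&0\\0&0\end{pmatrix}U_k^{-1}.
\]
At $z=\zeta$, the $k$th term is the orthogonal projection onto the complement of $(\xi_k,\eta_k)^T$. The sum therefore equals $\frac n2(I-\bmm_n\cdot\bsi)$. For fixed $n$, it follows that
\[
U_n(e^{-t}\zeta)=\Bigl(I-\frac{nt}2(I-\bmm_n\cdot\bsi)+O(t^2)\Bigr)U_n(\zeta).
\]
The matrix $U_n(\zeta)$ is unitary, and $\bmm_n\cdot\bsi$ is Hermitian with eigenvalues $\pm\norm{\bmm_n}$. Writing $\bs:=\bs(f(\zeta))$, we obtain
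\[
L_n(e^{-t}\zeta)=t\norm{\bmm_n}+O(t^2),\qquad
\widehat w_n(e^{-t}\zeta)=-t\,\bmm_n\cdot\bs-\frac{2Ct}n+O(t^2).
\]
Dividing \eqref{eq:barrier} by $t$ and letting $t\downarrow0$ yields
\[
\norm{\bmm_n}\le\kappa+C'\epsilon_n,\qquad\bmm_n\cdot\bs\ge\kappa-C'\epsilon_n-\frac{2C}n .
\]
Thus $\norm{\bmm_n-\kappa\bs}^2=\norm{\bmm_n}^2-2\kappa\,\bmm_n\cdot\bs+\kappa^2\to0$. The second limit follows because the average of $\chi^2$ equals $\frac12(1-\bmm_n\cdot\bs)$.
\end{proof}

When $R(f)=1$, the theorem implies that $F_k(\zeta)\to f(\zeta)$ along a set of indices of density one. For example, this holds at every $\zeta\in\TT$ for $f=e^{1/(1-2z)}$, whose Taylor series diverges for $|z|>1/2$. When $R(f)<1$, the limit of $\bmm_n$ is not a unit vector, so $F_k(\zeta)$ cannot converge. The direction of $\bmm_n$ nevertheless recovers $f(\zeta)$. For the Catalan generating function, the theorem applies at every $\zeta\ne1$.

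\section{General germs and rounding errors}\label{sec:general}

We first describe what remains of Theorem~\ref{thm:main}(a) without the assumption $f\in\cP$. Part (b) below is an analogue of Gonchar's theorem \cite{Gon72} that rapid rational approximation forces single-valuedness.

\begin{theorem}\label{thm:general}
\begin{enumerate}[(a)]
\item For every germ $f$, $\limsup S_n/n\le2\log(1/R(f))$.
\item If continuation of $f$ along two paths in $\DD$ gives different germs at the same point, then $\liminf S_n/n>0$.
\item For each $r\in(0,1)$ there is a germ with $R(f)=r$, $\liminf S_n/n=0$ and $\limsup S_n/n=2\log(1/r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Omega'\ni0$ be a smoothly bounded domain, relatively compact in an admissible domain. The subharmonic function $\frac2n\log\norm{U_n^{-1}\bx}$ is at most $2\log(1/|z|)+O(1/n)$ on $\partial\Omega'$. Integrating against $\omega_{\Omega'}$ and using \eqref{eq:green} and Lemma~\ref{lem:basic}(b), we get $S_{n+1}/n\le2\log(1/\rho(\Omega'))+O(1/n)$. Finally, $\rho(\Omega')$ can be taken arbitrarily close to $R(f)$.

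(b) Suppose that $S_n/n\to0$ along a subsequence. The nonpositive subharmonic functions $\frac2n\log\norm{U_n}$ are at least $-S_n/n$ at the origin. By (F1) and the maximum principle, they tend to zero in $L^1_{\rm loc}$ along that subsequence. Lemma~\ref{lem:limits} then gives a pair $(L,w)$ with $L=\log(1/|z|)$. Thus $w-L$ is subharmonic and nonpositive on the connected surface $\cR^\times$. By assumption some fiber has two points, and then so do all nearby fibers. By Lemma~\ref{lem:limits}(b), $w-L$ vanishes somewhere, hence everywhere. This contradicts Lemma~\ref{lem:limits}(c).

(c) Let $f=\sum_{j\ge1}(z/r)^{n_j}$, and let $p_j$ be the sum of the first $j$ terms. Theorem~\ref{thm:main} gives $S_n(p_j)=o(n)$. We may therefore choose $n_1=1$ and $n_{j+1}\ge2n_j$ inductively so that $S_n(p_j)\le n/j$ for all $n\ge n_{j+1}$. By Hadamard's gap theorem, $|z|=r$ is a natural boundary, so $R(f)=r$. For $N=n_{j+1}$ and $j\to\infty$, Lemma~\ref{lem:basic}(c) gives
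\[
S_N(f)=S_N(p_j)=o(N),\qquad\gamma_N(f)=\gamma_N(p_j)+r^{-N}e^{-S_N(f)} .
\]
Since $|\gamma_N(p_j)|^2\le e^{S_{N+1}(p_j)}=e^{o(N)}$, we conclude that $S_{N+1}(f)=2N\log(1/r)+o(N)$.
\end{proof}

We turn to inexact data. Suppose that $f\in\cP$ and $|c_n|^{1/n}\to1/r$ with $r<1$. By Lemma~\ref{lem:basic}(c) and Theorem~\ref{thm:main}, a relative error $\epsilon$ in $c_n$ alone changes $\gamma_n$ by
\[
\epsilon\,|c_n|\,e^{-S_n}=\epsilon\,(R(f)/r)^ne^{o(n)} .
\]
To keep this change bounded, one needs at least $n\log_2(R(f)/r)-o(n)$ bits of relative precision. The next theorem describes the effect of errors of a fixed relative size, in a random model and with the recursion carried out exactly. The radius $R(f)$ is then replaced by the classical radius of convergence.

\begin{theorem}\label{thm:noise}
Suppose that $|c_k|^{1/k}\to1/r$ with $0<r<1$, and fix $\epsilon>0$. Let $\hat c_k:=c_k(1+\epsilon X_k)$, where the $X_k$ are independent and uniformly distributed on $\DD$. Then, almost surely, the germ $\hat f=\sum\hat c_kz^k$ satisfies $S_n(\hat f)/n\to\log(1/r)$.
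\end{theorem}

\begin{proof}
Put $\Sigma_n:=S_1(\hat f)+\dots+S_n(\hat f)$. By Lemma~\ref{lem:basic}(d) and the Cauchy--Binet formula, $e^{\Sigma_n}$ is the sum of the squared moduli of all minors of $T_n(\hat f)$, including the empty minor. There are at most $4^n$ of them.

For $0<s<r$ we have $|\hat c_k|\le Cs^{-k}$ with $C\ge1$. For a minor of size $m$, the sum of the row indices minus the sum of the column indices is at most $m(n-m)\le n^2/4$. Every minor is thus at most $n!\,C^ns^{-n^2/4}$ in modulus. Letting $s\uparrow r$ gives $\limsup\Sigma_n/n^2\le\frac12\log(1/r)$.

For $n=2m$, consider the lower left block $(\hat c_{m+i-j})_{0\le i,j<m}$. The coefficient $\hat c_m$ occurs exactly on its diagonal. Its determinant is therefore $\prod_{i=1}^m(\hat c_m-\lambda_i)$, with $\lambda_1,\dots,\lambda_m$ independent of $X_m$. For large $m$, the probability that some factor has modulus less than $\epsilon|c_m|m^{-2}$ is at most $m^{-3}$. By the Borel--Cantelli lemma, almost surely, for all large $m$,
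\[
\Sigma_{2m}\ge2m\log(\epsilon|c_m|m^{-2})=2m^2\log(1/r)+o(m^2).
\]
Since $\Sigma_n$ is nondecreasing, $\Sigma_n/n^2\to\frac12\log(1/r)$. Since $S_n(\hat f)$ is also nondecreasing,
\[
\frac{\Sigma_n-\Sigma_{n-k}}k\le S_n(\hat f)\le\frac{\Sigma_{n+k}-\Sigma_n}k\qquad(1\le k<n).
\]
Take $k=\lfloor\delta n\rfloor$, divide by $n$, and let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\appendix

\section{A helper lemma used in Section \ref{sec:conseq}}\label{app}

The proof below is Schiffer's method of interior variation.

\begin{lemma}\label{lem:area}
For $f\in\cP$ with extremal domain $D$, the set $\DD\setminus D$ has area zero.
\end{lemma}

\begin{proof}
Let $B\Subset\DD\setminus E$ be a disk, and let $\vartheta\in C_c^\infty(B;\CC)$. For small real $t$, the map $\Phi_t(z):=z+t\vartheta(z)$ is a diffeomorphism of $\DD$ that preserves $B$ and is the identity outside $B$. Since $B$ is evenly covered, $\Phi_t$ lifts sheet by sheet to a homeomorphism of $\cR$ fixing $o$. Hence $D_t:=\Phi_t(D)$ is admissible, and $\rho(D_t)\le\rho(D)$. Put
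\[
\delta(t):=\int_B|\nabla(g\circ\Phi_t^{-1})|^2\,dA-\int_B|\nabla g|^2\,dA .
\]

By the Dirichlet principle, a function in $W^{1,2}_0(\Omega)$ that equals $1$ on $\{g_\Omega\ge\tau\}$ has Dirichlet integral at least $2\pi/\tau$. Equality holds for $\min(g_\Omega/\tau,1)$. Because $\rho(D_t)\le\rho(D)$, we have $\{g_{D_t}\ge\tau'\}\subseteq\{g\ge\tau\}$ for some $\tau'=\tau+o(1)$ as $\tau\to\infty$. Apply the Dirichlet principle in $D_t$ to $\min(g\circ\Phi_t^{-1}/\tau,1)$. For large $\tau$ it gives
\[
\frac{2\pi}{\tau+o(1)}\le\frac{2\pi\tau+\delta(t)}{\tau^2}.
\]
Multiplying by $\tau^2$ and letting $\tau\to\infty$, we find $\delta(t)\ge0$ for all small $t$ of either sign. On the other hand, a change of variables gives
\[
\delta(t)=-8t\operatorname{Re}\int_B(\partial_zg)^2\,\partial_{\bar z}\vartheta\,dA+O(t^2).
\]
Using both $\vartheta$ and $i\vartheta$, we conclude that the integral vanishes. By Weyl's lemma, $(\partial_zg)^2$ agrees a.e.\ with a holomorphic function on the connected set $\DD\setminus E$. This function is not identically zero, since $g$ has a pole at the origin. Thus $\nabla g\ne0$ a.e.\ in $\DD$. The gradient of a Sobolev function vanishes a.e.\ on its zero set, so $\{g=0\}=\DD\setminus D$ has area zero.
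\end{proof}

\end{document}
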